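\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\N}{{\cal N}}
\newcommand{\tr}{{\rm Tr}\,}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Chiral Transition and Singular Dirac Spectrum\\ in a Two-Flavor Instanton Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a three-dimensional instanton gas weighted by the determinants of two quark flavors of mass $m$. The hopping amplitudes between zero modes are independent complex Gaussians before this weighting, with a variance that decays exponentially with distance. We solve the thermodynamics of this model exactly. As $m\to0$ there is a continuous chiral transition at an explicit instanton density. Below it the condensate vanishes, while $U(1)_A$ remains broken. Throughout this symmetric phase we prove that, for small $m>0$, the infinite-volume Dirac spectrum is singular at zero virtuality: the number of eigenvalues per unit volume in $[-\lambda,\lambda]$ tends to zero with $\lambda$, but no faster than $\lambda^{Cm^{2/3}}$. As $m\to0$ the weight of the peak is asymptotic to the topological susceptibility, and this weight lies at $\log(1/\lambda)$ of order $m^{-2/3}$.
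\end{abstract}

\maketitle

{\bf 1.\,\,\,}
Above the chiral crossover the quark condensate is small, and the relation of Banks and Casher \cite{BC} suggests that few Dirac eigenvalues should remain near zero virtuality. Lattice calculations find a narrow peak there instead \cite{EHKN}, with a shape close to $1/\lambda$ \cite{AH}. Whether this peak survives the determinant of light quarks is disputed \cite{DING,JLQCD}; see \cite{REVIEW} for a recent review. For two flavors the answer bears on the anomalous $U(1)_A$ symmetry. Under analyticity assumptions that exclude a singular peak, restoration of $SU(2)\times SU(2)$ forces the susceptibilities $\chi_\pi$ and $\chi_\delta$ to agree in the chiral limit \cite{AFT}. Giordano \cite{GIORDANO} has shown that a peak whose exponent tends to $-1$ in that limit can escape this conclusion.

In the instanton picture, chiral symmetry is restored when instantons and anti-instantons bind into molecules \cite{IS,SS}. Nowak, Papp and Zahed \cite{NPZ} described the molecules by a deterministic matrix, added a chiral Gaussian matrix \cite{SV}, and obtained the spectrum from a quartic equation (see also \cite{WSW}). In their model the fraction $\alpha$ of unpaired instantons is an input. The spectral density at zero is finite, and for strongly bound molecules it vanishes like $\sqrt\alpha$. They proposed this density as an order parameter for massive quarks, and left open whether $\alpha$ vanishes continuously.

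Kov\'acs \cite{KOVACS} placed the instantons in three-dimensional space, let the hopping decay exponentially, and included the quark determinant. His simulations show molecules together with free instantons of density proportional to $m^2$. He argued that the latter produce a singular peak at every small $m$, and that this peak keeps $U(1)_A$ broken. Divergences in related quenched systems have been found numerically \cite{ST} and by sigma-model methods \cite{OPK}. We know of no proof of such a divergence with dynamical quarks in a chirally symmetric phase.

This letter gives one. The model has the geometry and the two-flavor determinant of \cite{KOVACS}, and the independent Gaussian amplitudes of \cite{NPZ}. Let $n$ be the density of instantons plus anti-instantons, $\Sigma$ the condensate, and $\chi_t$ the topological susceptibility. Let $\N(\lambda)$ be the number of eigenvalues per unit volume in $[-\lambda,\lambda]$, in any infinite-volume limit. For this model we prove the following.
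\begin{enumerate}
\item[(i)] As $m\to0$, the fraction $\alpha$ tends to $\max(0,1-n_*/n)$, with $n_*$ explicit. For $n<n_*$ we have $\Sigma=O(m)$, while $\chi_\pi-\chi_\delta$ has a positive limit.
\item[(ii)] For $n<n_*$ and $m\to0$, the eigenvalues much smaller than $m$ form a peak of weight $\chi_t(1+o(1))$, located at $\log(1/\lambda)$ of order $m^{-2/3}$. There is no delta function at zero when $0<m\le1/2$.
\item[(iii)] For $n<n_*$ and $0<\lambda\le m\le1/2$, we have $\N(\lambda)\ge c\,m^2\lambda^{Cm^{2/3}}$. Hence $\N(\lambda)/\lambda\to\infty$ as $\lambda\to0$, for every sufficiently small $m>0$.
\end{enumerate}

The main result is (iii). Its difficulty is that the molecules outnumber the free instantons by a factor $m^{-2}$, so no estimate may lose a fixed amount per molecule. In section~2 we define the model and decompose it into independent chains and rings. In section~3 we prove two estimates on the quark determinant whose errors vanish with $m$. In section~4 we derive (i)--(iii). Section~5 discusses the results and their limits.

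\vskip .5cm
{\bf 2.\,\,\,}
Let $\Lambda\subset{\mathbb R}^3$ be a large cube. A configuration $\omega$ consists of finite sets $X,Y\subset\Lambda$ of instantons and anti-instantons, and of the matrix
\begin{equation}
\Q=\begin{pmatrix}0&R\\ R^\dagger&0\end{pmatrix},\qquad
R_{xy}=e^{-|x-y|}g_{xy}\quad(x\in X,\ y\in Y).
\end{equation}
Lengths are in units of the range of the hopping, and masses are in units of its strength. The law of $\omega$ is
\begin{equation}
\frac1{\cal Z}\,Z(\omega)^2\,\frac{z^{|X|+|Y|}}{|X|!\,|Y|!}\,dX\,dY
\prod_{x,y}e^{-|g_{xy}|^2}\frac{d^2g_{xy}}{\pi},\qquad Z=\det(m+i\Q),
\label{law}
\end{equation}
with $m>0$. It is invariant under the exchange of the two species. We put $s(x)=e^{-2|x|}$ and assume
\begin{equation}
0<\zeta<1,\qquad \zeta=z\int s=\pi z .
\end{equation}
We shall see that every density $n$ is reached in this range.

Let $\nu_\Lambda=|\Lambda|^{-1}\E\sum_i\delta_{\lambda_i}$, where the $\lambda_i$ are the eigenvalues of $\Q$. These measures have bounded mass, by Lemma~\ref{chains} below. We let $\nu$ be any vague limit point as the side of $\Lambda$ tends to infinity, and put $\N(\lambda)=\nu([-\lambda,\lambda])$. All our statements hold for every such $\nu$, with the same constants. The observables are
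\begin{equation}
\chi_\pi=\frac{\Sigma}{m}=\int\frac{d\nu(\lambda)}{\lambda^2+m^2},\qquad
\chi_\delta=\int\frac{\lambda^2-m^2}{(\lambda^2+m^2)^2}\,d\nu(\lambda),\qquad
\chi_t=\lim\frac{\E(|X|-|Y|)^2}{|\Lambda|}.
\end{equation}

It is useful to give each point $x\in X\cup Y$ its own mass $\mu_x>0$. A Schur complement and the Cauchy--Binet formula give
\begin{equation}
Z_\mu:=\det(\mu+i\Q)=\det\mu_Y\,\det(\mu_X+R\mu_Y^{-1}R^\dagger)
=\sum_{S\subset X\cup Y}|\det R_S|^2\prod_{x\notin S}\mu_x .
\label{CB}
\end{equation}
Here $R_S$ has rows $S\cap X$ and columns $S\cap Y$, and $\det R_S=0$ if it is not square. In particular $Z_\mu$ increases with every $\mu_x$.

Write $w(S)$ for the summand in (\ref{CB}) when all masses equal $m$. We replace $Z^2$ by $w(S_1)w(S_2)$ in (\ref{law}), which defines a joint law of $(\omega,S_1,S_2)$. Given $\omega$, the sets $S_1$ and $S_2$ are independent, each with law $w/Z$. Their complements in $X\cup Y$ are called $M_1$ and $M_2$. Thus $M_f$ is the set of points at which flavor $f$ has a mass insertion.

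\begin{lemma}\label{chains}
The quadruple $(X,Y,M_1,M_2)$ is distributed as the union of a Poisson process of chains and rings contained in $\Lambda$. The species alternate along each chain and ring, and the intensities are as follows.
\begin{enumerate}
\item[(a)] For each $k\ge1$ there are two kinds of chain $(x_1,\dots,x_k)$, each with intensity
\[
m^2z^k\,s(x_1-x_2)\cdots s(x_{k-1}-x_k)\,dx_1\cdots dx_k .
\]
For odd $k$ we have $x_1\in M_1$ and $x_k\in M_2$, and the kind is the common species of the ends. For even $k$ we have $x_1\in X$ and $x_k\in Y$, and the kind is the flavor $f$ for which both ends lie in $M_f$.
\item[(b)] For each $j\ge1$ the rings $(x_1,\dots,x_{2j})$, with $x_1\in X$, have intensity
\[
\frac2j\,z^{2j}\,s(x_1-x_2)\cdots s(x_{2j}-x_1)\,dx_1\cdots dx_{2j}.
\]
\end{enumerate}
The sets $M_1$ and $M_2$ contain only the chain ends specified in (a).
\end{lemma}

\begin{proof}
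Expand $\det R_{S_f}$ over perfect matchings $\sigma_f$ of $S_f$, and its conjugate over matchings $\sigma_f'$. The Gaussian average of a term vanishes unless $\sigma_1+\sigma_2$ and $\sigma'_1+\sigma'_2$ are the same multigraph on $X\cup Y$. The components of this multigraph are paths (including single points), double edges, and cycles of length $2j\ge4$. The two flavors alternate along each of them.

Fix $(\sigma_1,\sigma_2)$. On a path, the flavor of an end edge is determined by $S_1$ and $S_2$, so the primed matchings agree with the unprimed ones. A double edge gives the factor $\E|g|^4=2$. On a longer cycle the primed matchings either agree with the unprimed ones or are exchanged. An exchange multiplies the sign of each by $(-1)^{j-1}$, so the cycle also gives the factor $2$.

The average of $w(S_1)w(S_2)$ is therefore a sum over $(\sigma_1,\sigma_2)$ of positive terms, with a factor $s(x-y)$ per edge, $m^2$ per path, and $2$ per closed component. These terms factorize over components, so the components form a Poisson process by the exponential formula. Each path has exactly one labelling as in (a). Each closed component has $j$ labellings that start at an instanton and leave it along flavor $1$. The total intensity is finite because $\zeta<1$ and $s\le1$.
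\end{proof}

The rings are neutral and play the role of molecules. The odd chains carry charge $\pm1$, and they are an exact version of the quasi-instantons of Kanazawa and Yamamoto \cite{KY}. The decomposition is analogous to Feynman's cycle expansion of the ideal Bose gas \cite{FEYNMAN}. It reflects the fact that the bosonized instanton vertex \cite{NVZ}, a determinant in flavor space, is quadratic for two flavors.

If the flavors have masses $m_1$ and $m_2$, the same proof gives
\begin{equation}
\log{\cal Z}=\log{\cal Z}\big|_{m_1=m_2=0}+2m_1m_2\,o_\Lambda+(m_1^2+m_2^2)\,e_\Lambda,
\qquad
\frac{o_\Lambda}{|\Lambda|}\to\frac{z}{1-\zeta^2},\quad
\frac{e_\Lambda}{|\Lambda|}\to\frac{z\zeta}{1-\zeta^2}.
\end{equation}
The spectrum of $\Q$ is symmetric, so $\log Z=\frac12\sum_i\log(m^2+\lambda_i^2)$. At $m_1=m_2=m$ we have $\E\,\partial_m\log Z=\partial_1\log{\cal Z}$ and $\E\,\partial_m^2\log Z=\partial_1(\partial_1-\partial_2)\log{\cal Z}$. Moreover $\chi_t$ is the density of odd chains. Hence, for all $m>0$,
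\begin{equation}
\chi_\pi=\frac{2z}{1-\zeta},\qquad
\chi_\delta=-\frac{2z}{1+\zeta},\qquad
\chi_t=\frac{2zm^2}{1-\zeta^2}=\int\frac{m^4}{(\lambda^2+m^2)^2}\,d\nu(\lambda).
\label{sumrules}
\end{equation}
These sum rules do not resolve the spectrum at $\lambda\ll m$. For that we need the estimates of the next section.

\vskip .5cm
{\bf 3.\,\,\,}
From now on $0<m\le1/2$. The positive constants $c$ and $C$ may change from line to line, and depend only on a compact subinterval of $(0,1)$ containing $\zeta$. On that interval fix $a\in(0,1)$ such that
\[
z\int s(x)e^{a|x|}dx=\frac{8\zeta}{(2-a)^3}<1 .
\]
By Lemma~\ref{chains}, the intensity of $X\cup Y$ is at most $C$. Summing a geometric series, we also get, for every bounded Borel set $B$,
\begin{equation}
\E\sum_{\text{chains with an end in }B}e^{a|x_1-x_k|}\le Cm^2|B| .
\label{chainbound}
\end{equation}

A statement holds for a \emph{deep} ball $B$ if it holds once $\dist(B,\Lambda^c)$ is large enough, with the radius and all other parameters fixed. Let $P_\lambda$ be the spectral projection of $\Q$ on $[-\lambda,\lambda]$. We will bound $\N$ from below through the implication
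\begin{equation}
\E\,\tr(1_{X\cap B}P_\lambda)\ge p\ \text{ for deep balls of a given radius}
\quad\Longrightarrow\quad \N(\lambda)\ge\frac{2p}{|B|}.
\label{local}
\end{equation}
To prove it, integrate over the center of $B$ and add the same bound for $Y$. Then use that $[-\lambda,\lambda]$ is compact, so its mass cannot drop in a vague limit.

The first estimate bounds the cost of a local imaginary axial rotation, in the spirit of \cite{CT,MS}. We rotate the two flavors in opposite directions, so that the molecules drop out exactly. For a function $\phi$ and a set $M$ of points, write
\[
\phi(M)=\sum_{x\in M\cap X}\phi(x)-\sum_{y\in M\cap Y}\phi(y).
\]
Let $Z_\phi$ be (\ref{CB}) with masses $me^{-\phi}$ on $X$ and $me^{\phi}$ on $Y$.

\begin{lemma}\label{twist}
If $\phi$ is $a$-Lipschitz and vanishes outside a ball $B$, then
\[
\E\left[\frac{Z_\phi}{Z}\,e^{\phi(M_2)}\right]\le e^{Cm^2|B|}.
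\]
\end{lemma}

\begin{proof}
By (\ref{CB}), $Z_\phi/Z=\E[e^{-\phi(M_1)}\,|\,\omega]$. Since $M_1$ and $M_2$ are independent given $\omega$, the left side equals $\E\,e^{\phi(M_2)-\phi(M_1)}$. A ring contributes nothing to the exponent. A chain of either parity contributes $\pm(\phi(x_1)-\phi(x_k))$. This vanishes unless the chain has an end in $B$, and its modulus is at most $a|x_1-x_k|$. The Laplace functional of the Poisson process and (\ref{chainbound}) give the claim.
\end{proof}

The second estimate bounds the cost of removing the quark mass from all instantons in a region. It uses a theorem of Holroyd, Pemantle, Peres and Schramm \cite[Theorem 1]{HPPS}, which is an infinite-volume form of \cite{AKT}:

\smallskip
\emph{Two independent Poisson processes of unit intensity in ${\mathbb R}^3$ admit a (possibly randomized) translation-invariant perfect matching in which the distance from a typical point to its partner has finite mean.}
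\smallskip

\noindent By scaling, at intensity $\rho$ the mean matched length per unit volume is a constant times $\rho^{2/3}$.

\begin{lemma}\label{hole}
Let $B\subset\Lambda$ be a ball of radius at least $1$, or let $B=\Lambda$. For $0<\epsilon<1$, let $Z_\epsilon\le Z$ be (\ref{CB}) with mass $\epsilon m$ on $X\cap B$ and mass $m$ elsewhere. Then
\[
\E\log\frac{Z}{Z_\epsilon}\le Cm^{4/3}|B|+\log\frac1\epsilon\int_B\delta\big(\dist(x,\Lambda^c)\big)\,dx ,
\]
where $\delta$ is bounded, depends only on $z$ and $m$, and tends to zero at infinity.
\end{lemma}

\begin{proof}
\emph{Step 1: pairing the points of $M_1$.}
Take the stationary Poisson process of chains and rings in ${\mathbb R}^3$, and keep those contained in $\Lambda$. This gives $(X,Y,S_1,S_2)$. In the stationary process, the $M_1$-ends of the two kinds of odd chain form independent Poisson processes of intensity $\chi_t/2$. Match them by the theorem above. Also match the two ends of each even chain with ends in $M_1$. Call the resulting matching $\tau$. Finally, draw $g$ with density proportional to $|\det R_{S_1}\det R_{S_2}|^2$ relative to the Gaussian law. Then $(\omega,S_1,S_2)$ has the required joint law.

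Call $x\in M_1\cap X\cap B$ \emph{lost} if the chain of $\tau x$ is not contained in $\Lambda$. Let $N_0$ be the number of lost points, and let $A$ be the set of the other points of $M_1\cap X\cap B$. Let $\delta(r)$ be the intensity, in the stationary process, of instantons $x\in M_1$ for which the chain of $\tau x$ reaches distance $r$ from $x$. Chains are finite, so $\delta(r)\to0$. By stationarity and (\ref{chainbound}),
\begin{equation}
\E N_0\le\int_B\delta\big(\dist(x,\Lambda^c)\big)dx,\qquad
\E|A|\le Cm^2|B|,\qquad
\E\sum_{x\in A}|x-\tau x|\le Cm^{4/3}|B| .
\label{matching}
\end{equation}

\emph{Step 2: adding the pairs to $S_1$.}
Add the pairs $(x,y)=(x,\tau x)$, $x\in A$, to $S_1$ one at a time, and call the final set $S'$. Each addition multiplies $|\det R_S|^2$ by $e^{-2|x-y|}|g_{xy}-b|^2$, where $b$ depends only on the other entries of $R$. All these determinants are almost surely nonzero.

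Since $x\notin S_1$, the entry $g_{xy}$ does not occur in $\det R_{S_1}$. The determinant $\det R_{S_2}=b_0+b_1g_{xy}$ is affine in it. Given everything else, $g_{xy}$ thus has the Lebesgue density
\[
\frac{|b_0+b_1g|^2}{|b_0|^2+|b_1|^2}\,\frac{e^{-|g|^2}}{\pi}
\le\frac{(1+|g|^2)e^{-|g|^2}}{\pi}\le\frac1\pi .
\]
The negative part of $\log|g_{xy}-b|^2$ therefore has conditional mean at most $1$. It follows that
\begin{equation}
\E\log\frac{|\det R_{S'}|^2}{|\det R_{S_1}|^2}\ge-\E\sum_{x\in A}\big(2|x-\tau x|+1\big).
\label{anticonc}
\end{equation}

\emph{Step 3: summing over $S_1$.}
Let $w_\epsilon$ be the summand of $Z_\epsilon$. Put $\theta(x)=m^2e^{-\dist(x,B)}$ and
\[
W=\frac1{w(S_1)}\sum_{U\subset M_1}w_\epsilon(S_1\cup U)\prod_{x\in U}\theta(x).
\]
The pair $(S_1,U)$ is determined by $S_1\cup U$ and $U$. Hence
\[
\E[W\,|\,\omega]\le\frac{Z_\epsilon}{Z}\prod_{x\in X\cup Y}(1+\theta(x)).
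\]
By Jensen's inequality, $\E\log(Z/Z_\epsilon)\le Cm^2|B|-\E\log W$. Keeping only the term $U=A\cup\tau A$ gives
\[
W\ge\epsilon^{N_0}\,\frac{|\det R_{S'}|^2}{|\det R_{S_1}|^2}\prod_{x\in A}m^2e^{-|x-\tau x|}.
\]
The lemma now follows from (\ref{matching}), (\ref{anticonc}) and $m^2\log(1/m)\le Cm^{4/3}$.
\end{proof}

\vskip .5cm
{\bf 4.\,\,\,}
We first locate the chiral transition, and then examine the spectrum on its symmetric side.

\vskip .25cm
$\bullet$ The gas--liquid transition.
\vskip .12cm

Let $n_{\rm mol}$ be the infinite-volume density of points on rings. The fraction of points outside molecules is $\alpha=1-n_{\rm mol}/n$.

\begin{theorem}\label{transition}
For every $n>0$ and $m>0$, exactly one $\zeta\in(0,1)$ gives the model (\ref{law}) the density $n$. At this value, $\Sigma^2=2z\alpha n$. Put
\[
n_*=\frac2\pi\Big(\sqrt2-\sqrt{2\sqrt2-2}\Big)\approx0.321 .
\]
As $m\to0$ at fixed $n$, we have $\alpha\to\max(0,1-n_*/n)$, and the following hold.
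\begin{enumerate}
\item[(a)] If $n<n_*$, then $\zeta\to\zeta_0\in(0,1)$, $\Sigma=O(m)$, and $\chi_\pi-\chi_\delta\to4\zeta_0/[\pi(1-\zeta_0^2)]>0$.
\item[(b)] If $n=n_*$, then $\Sigma\sim\pi^{-1}2^{4/5}m^{1/5}$.
\item[(c)] If $n>n_*$, then $\Sigma\to\sqrt{2(n-n_*)/\pi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Fourier transform of $s$ is $\pi(1+p^2/4)^{-2}$. Counting points in Lemma~\ref{chains} gives
\begin{equation}
n=n_{\rm mol}(\zeta)+\frac{2zm^2}{(1-\zeta)^2},\qquad
n_{\rm mol}(\zeta)=4\int\frac{d^3p}{(2\pi)^3}\,\frac{\zeta^2}{(1+p^2/4)^4-\zeta^2}
=-\frac2\pi\sum_{\rho^4=\zeta^2}\rho\sqrt{1-\rho}\,.
\label{density}
\end{equation}
The last equality follows by partial fractions, with principal square roots. For fixed $m$, the density increases continuously from $0$ to $\infty$ on $0<\zeta<1$. Comparing (\ref{density}) with (\ref{sumrules}) gives $\Sigma^2=2z\alpha n$.

The function $n_{\rm mol}$ increases to $n_{\rm mol}(1)=n_*$. If $n<n_*$, then $\zeta$ tends to the solution $\zeta_0$ of $n_{\rm mol}(\zeta_0)=n$. So $\alpha\to0$, and (a) follows from (\ref{sumrules}). If $n\ge n_*$, then $\zeta\to1$ and $\alpha n\to n-n_*$, which gives (c).

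Only the root $\rho=\sqrt\zeta$ in (\ref{density}) gives a term that is singular at $\zeta=1$. Thus $n_*-n_{\rm mol}\sim\pi^{-1}\sqrt{2(1-\zeta)}$. At $n=n_*$ we obtain $(1-\zeta)^{5/2}\sim\sqrt2\,m^2$, and (b) follows.
\end{proof}

The square-root law of \cite{NPZ} thus holds with a dynamically determined $\alpha$, and $\alpha$ vanishes continuously. The critical exponent is the value $1/5$ of the spherical model \cite{BK}, in place of the mean-field value $1/3$.

For fixed $n<n_*$ and $0<m\le1/2$, the parameter $\zeta$ stays in a compact subinterval of $(0,1)$. The constants of section~3 then depend only on $n$.

\vskip .25cm
$\bullet$ Weight and position of the peak.
\vskip .12cm

\begin{theorem}\label{weight}
Fix $n<n_*$. For $0<\lambda\le m\le1/2$ and $t=\log(1/\lambda)$,
\begin{equation}
1-C(m^2t^3)^{1/7}\le\frac{\N(\lambda)}{\chi_t}\le
\min\left\{\Big(1+\frac{\lambda^2}{m^2}\Big)^2,\ \frac{C}{m^{2/3}\log(1+m^2/\lambda^2)}\right\}.
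\end{equation}
In particular $\nu(\{0\})=0$. If $m\to0$ and $\lambda/m\to0$, then $\N(\lambda)/\chi_t$ tends to $1$ when $m^{2/3}t\to0$, and to $0$ when $m^{2/3}t\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The first follows from the last sum rule in (\ref{sumrules}). For the second, take $B=\Lambda$ in Lemma~\ref{hole}. Then
\[
\frac{Z}{Z_\epsilon}=\frac{\det(m^2+RR^\dagger)}{\det(\epsilon m^2+RR^\dagger)} .
\]
Add the same estimate for $R^\dagger R$, divide by $|\Lambda|$, and pass to the limit. The term containing $\delta$ disappears, and we obtain
\[
\int\log\frac{m^2+\lambda^2}{\epsilon m^2+\lambda^2}\,d\nu(\lambda)\le Cm^{4/3}.
\]
Now let $\epsilon\to0$ and use $\chi_t\ge cm^2$.

\emph{Lower bound.} Put $\kappa=(m^2t^3)^{-1/7}$. We may assume $\kappa\ge2$. Let $r=5\kappa t/a$, let $B$ be a deep ball of radius $\kappa r$, and let $B'$ be the concentric ball of radius $(\kappa-1)r$. Then $m^2|B|\le C/\kappa$. Let $K$ be the compression of $m^2(m^2+RR^\dagger)^{-1}$ to $X\cap B$. Varying the masses on $X\cap B$ in (\ref{CB}) gives
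\begin{equation}
\det(1-K)=\Prob(M_1\cap X\cap B=\emptyset\,|\,\omega),\qquad
\tr K=\E\big[\,|M_1\cap X\cap B|\ \big|\ \omega\big].
\label{detproc}
\end{equation}

Let ${\cal E}$ be the event that $M_2\cap B$ consists of a single instanton, and that this instanton lies in $B'$. It occurs if there is one odd instanton chain with its $M_2$-end in $B'$, and no other chain has an end in $B$. Hence
\[
\Prob({\cal E})\ge\tfrac12\chi_t|B|\,(1-C/\kappa).
\]
Suppose that ${\cal E}$ occurs and that $M_1\cap X\cap B$ is empty. Consider the chain ending at the single point of $M_2\cap B$. Its other end is an instanton in $M_1$ or an anti-instanton in $M_2$. In either case that end lies outside $B$, so the two ends are at least $r$ apart. Conditional independence, (\ref{detproc}) and (\ref{chainbound}) therefore give
\[
\E[\det(1-K);{\cal E}]\le Cm^2|B|e^{-ar}=Cm^2|B|\lambda^{5\kappa},\qquad \E\,\tr K\le Cm^2|B| .
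\]
By Markov's inequality, with probability at least $\frac12\chi_t|B|(1-C/\kappa)$ we have both $\det(1-K)<\lambda^{4\kappa}$ and $\tr K\le\kappa$.

By concavity, $\log(1-u)\ge4u\log\lambda$ for $0\le u\le1-\lambda^2$. On this event, $K$ must therefore have an eigenvalue larger than $1-\lambda^2$. The corresponding unit vector $v$ is supported on $X\cap B$ and satisfies
\[
\langle v,\Q^2(m^2+\Q^2)^{-1}v\rangle<\lambda^2 .
\]
So $\|(1-P_\lambda)v\|^2\le2m^2\le C/\kappa$, and $\tr(1_{X\cap B}P_\lambda)\ge1-C/\kappa$. The bound follows from (\ref{local}).
\end{proof}

\vskip .25cm
$\bullet$ Divergence at zero virtuality.
\vskip .12cm

The modes just constructed belong to isolated charges. This mechanism cannot produce a divergence at fixed $m$, because isolating a charge out to a distance $L\sim\log(1/\lambda)$ has probability about $e^{-cm^2L^3}$. We use a collective fluctuation instead. Lemmas~\ref{twist} and \ref{hole} imply that an excess of order $m^{4/3}L^2$ instantons in a ball of radius $L$ produces an eigenvalue below $e^{-cL}$. In three dimensions, the logarithm of the probability of such an excess is only of order $-m^{2/3}L$.

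\begin{theorem}\label{divergence}
Fix $n<n_*$. For $0<\lambda\le m\le1/2$,
\begin{equation}
\N(\lambda)\ge c\,m^2\,\lambda^{Cm^{2/3}} .
\end{equation}
In particular, there is $m_0(n)>0$ such that $\lim_{\lambda\to0}\N(\lambda)/\lambda=\infty$ whenever $0<m<m_0(n)$.
\end{theorem}

\begin{proof}
With constants $C_1,C_2\ge1$ to be chosen, put
\[
L=m^{-2/3}+C_2\big(1+\log(1/\lambda)\big),\qquad J=\lceil C_1m^{4/3}L^2\rceil\le2C_1m^{4/3}L^2 .
\]
Let $B$ be a deep ball of radius $L$, and let $B'$ be the concentric ball of radius $L/2$. Put
\[
\phi(x)=a\,\dist(x,B^c),\qquad \epsilon=e^{-aL}.
\]
Sample $(\omega,S_1,S_2)$, and add a set $X_+$ of $J$ independent uniform instantons in $B'$, with new independent Gaussian rows. Tildes will denote quantities in the enlarged configuration.

\emph{Step 1: a determinant inequality.}
On $\widetilde X=X\cup X_+$ define
\[
\widetilde H=m^2\big(1_{\widetilde X\setminus B}+\epsilon1_{\widetilde X\cap B}\big)+\widetilde R\widetilde R^\dagger,
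\qquad
\eta^2=\min\big\{\langle v,\widetilde Hv\rangle:\ \|1_{X_+}v\|=1\big\}.
\]
Then $\eta^2$ is the least eigenvalue of the Schur complement of $\widetilde H$ on $X_+$. By (\ref{CB}), the determinant of that Schur complement is $m^J\widetilde Z_\epsilon/Z_\epsilon$. Hence
\[
\eta^{2J}\le m^J\widetilde Z_\epsilon/Z_\epsilon .
\]
Since $0\le\phi\le aL$ and $\phi=0$ outside $B$, every mass in $\widetilde Z_\epsilon$ is at most the corresponding mass in $\widetilde Z_\phi$. So $\widetilde Z_\epsilon\le\widetilde Z_\phi$. The Hadamard--Fischer inequality, applied to the positive matrix $\mu_X+R\mu_Y^{-1}R^\dagger$ in (\ref{CB}), gives
\[
\frac{\widetilde Z_\phi}{Z_\phi}
\le\prod_{x\in X_+}\Big(me^{-\phi(x)}+\frac1m\sum_{y\in Y}|\widetilde R_{xy}|^2e^{-\phi(y)}\Big)
\le\prod_{x\in X_+}\frac{e^{-\phi(x)}}{m}\,(1+r_x),
\]
where $r_x=\sum_y|\widetilde R_{xy}|^2e^{a|x-y|}$. Because $\phi\ge aL/2$ on $B'$, these three inequalities combine to
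\begin{equation}
J\log\eta^2\le-\frac{aJL}2+\log\frac{Z_\phi}{Z}+\log\frac{Z}{Z_\epsilon}+\sum_{x\in X_+}r_x .
\label{key}
\end{equation}

\emph{Step 2: a small eigenvalue.}
The variable $\phi(M_2)$ has a symmetric law, so it is nonnegative with probability at least $1/2$. Also $\E r_x\le C$, since $Y$ has bounded intensity. By Markov's inequality and Lemmas~\ref{twist} and \ref{hole}, each of the bounds
\[
\log\frac{Z_\phi}{Z}+\phi(M_2)\le Cm^2L^3,\qquad
\log\frac Z{Z_\epsilon}\le Cm^{4/3}L^3,\qquad
\sum_{x\in X_+}r_x\le CJ
\]
fails with probability at most $1/12$. In the first bound we used $m^2L^3\ge1$. The constant $C$ here does not depend on $C_1$ or $C_2$. With probability at least $1/4$, inequality (\ref{key}) thus gives
\[
\log\eta^2\le-\frac{aL}2+\frac{CL}{C_1}+C .
\]
Choose $C_1$ so that the right side is at most $C-aL/4$. Then choose $C_2$ so that this implies $\eta\le\lambda/4$.

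The minimizing vector has norm at least $1$. Rescale it to a unit vector $v$. Then $\|\widetilde\Q v\|\le\lambda/4$ and $\|1_{\widetilde X\setminus B}v\|\le\eta/m\le1/4$. It follows that $\|\widetilde P_\lambda1_{\widetilde X\cap B}v\|\ge1/2$. We have shown that
\begin{equation}
\Prob\Big(\tr(1_{\widetilde X\cap B}\widetilde P_\lambda)\ge\tfrac14\Big)\ge\tfrac14 .
\label{tilted}
\end{equation}

\emph{Step 3: the cost of the extra instantons.}
Call the instantons in $M_1\cap M_2$ \emph{free}. Each enters $w(S_1)w(S_2)$ only through a factor $m^2$. Given all the other data, the free instantons therefore form a Poisson process of intensity $zm^2$, with independent Gaussian rows. Let $F$ be their number in $B'$, and let $\bar F=zm^2|B'|$ be its mean.

Count the points of $X_+$ as free. The law of the enlarged configuration then has the density
\[
\varrho=\frac{F(F-1)\cdots(F-J+1)}{\bar F^J}
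\]
with respect to the original joint law. The factorial moments of the Poisson distribution give
\[
\E\varrho^2=\sum_{j=0}^J\binom Jj^2\frac{j!}{\bar F^j}\le e^{J^2/\bar F}\le e^{Cm^{2/3}L}.
\]
By (\ref{tilted}) and the Cauchy--Schwarz inequality, the original configuration satisfies
\[
\Prob\Big(\tr(1_{X\cap B}P_\lambda)\ge\tfrac14\Big)\ge\tfrac1{16}\,e^{-Cm^{2/3}L}.
\]
Now (\ref{local}) yields $\N(\lambda)\ge cL^{-3}e^{-Cm^{2/3}L}$. Since $L^{-3}\ge m^2e^{-3m^{2/3}L}$, the theorem follows from the definition of $L$.
\end{proof}

\vskip .5cm
{\bf 5.\,\,\,}
In the model (\ref{law}), the two-flavor determinant sorts the instantons into molecules and open chains, and it fixes the concentration $\alpha$ that was a free parameter in \cite{NPZ}. Below the density $n_*$ the condensate vanishes in the chiral limit. The breaking of $U(1)_A$ persists, and by (\ref{sumrules}) and Theorem~\ref{weight} it comes asymptotically from the peak alone. This is the scenario of \cite{KOVACS,GIORDANO}. The scale of the peak differs from the pure power law considered in \cite{GIORDANO}. A density $m^4\lambda^{-1+cm^2}$ would put its weight at $\log(1/\lambda)\sim m^{-2}$, whereas here the scale is $m^{-2/3}$, the distance between unpaired charges.

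The results also restrict the use of the spectral density as an order parameter. The definition of $\chi_\pi$ gives $\N(\lambda)\le(\lambda^2+m^2)\chi_\pi$. Together with Theorem~\ref{divergence}, this shows that for every $n<n_*$
\[
\lim_{\lambda\to0}\ \limsup_{m\to0}\frac{\N(\lambda)}{\lambda}=0,
\qquad
\lim_{m\to0}\ \lim_{\lambda\to0}\frac{\N(\lambda)}{\lambda}=\infty .
\]
At small nonzero quark mass, the density at zero virtuality is thus infinite in the symmetric phase.

Some questions remain open. At fixed $m$ our bounds place $\N(\lambda)$ between a small power of $\lambda$ and $1/\log(1/\lambda)$, and they do not determine its exact order. We have not proved that $\nu$ is unique or absolutely continuous, so the divergence is a statement about the integrated density. The independence of the amplitudes $g_{xy}$ is used in Lemmas~\ref{chains} and \ref{hole}. The theorems therefore do not cover the deterministic amplitudes of \cite{KOVACS}, nor QCD itself. To extend Theorem~\ref{divergence} to other instanton ensembles, the main task is to establish Lemmas~\ref{twist} and \ref{hole} there.

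\end{document}
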